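# An ergodic theorem and a contraction principle for pseudomonotone equilibrium problems without weak continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in a real Hilbert space. The bifunction is convex and continuous in its second variable, and norm continuous in its first variable, uniformly for the second in bounded sets. No weak continuity is assumed.

For quasimonotone bifunctions, we prove that the asymptotic centre of every bounded projected subgradient sequence, with the usual normalized diminishing steps, is a solution. The same holds for the extragradient method on solvable pseudomonotone problems of Lipschitz type. For pseudomonotone bifunctions, we also prove that the subgradient method is nonexpansive up to a change of time and an error controlled by the squared steps.

There are two main applications. A continuous pseudomonotone operator that is bounded on bounded sets, and whose variational inequality is solvable, generates a unique projected flow with a nonexpansive ergodic retraction. For unconstrained solvable Lipschitz pseudomonotone problems in separable spaces, whenever the trajectory from the anchor converges weakly but not strongly, the Mann-type extragradient method fails to converge weakly to a solution for some positive rescaling of the operator and some permitted parameters.

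**Keywords** Equilibrium problem · Pseudomonotone bifunction · Asymptotic centre · Nonlinear ergodic theorem · Extragradient method

**Mathematics Subject Classification** 47H05 · 47H25 · 47J25 · 65K15

## 1 Introduction

Let $\mathbb K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb K\times\mathbb E\to\mathbb R$ satisfy $f(x,x)=0$ on $\mathbb K$. The *equilibrium problem* is to

$$\text{find } q\in\mathbb K\text{ such that } f(q,y)\ge0\quad\forall y\in\mathbb K.\tag{EP}$$

Its solution set is written $\Omega$. The choice $f(x,y)=\langle G(x),y-x\rangle$ gives the variational inequality for an operator $G$.

The standard method for pseudomonotone problems is the extragradient scheme of Korpelevich [14], in the form given by Tran et al. [19]:

$$\begin{cases}y_n=\arg\min_{y\in\mathbb K}\{\zeta_nf(x_n,y)+\frac12\|y-x_n\|^2\},\\ x_{n+1}=\arg\min_{y\in\mathbb K}\{\zeta_nf(y_n,y)+\frac12\|y-x_n\|^2\}.\end{cases}\tag{1}$$

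Rehman, Gibali, Kumam and Sitthithakerngkiet [17] combine a variant of (1) with an adaptive step and a Mann-type pull towards the origin, and obtain strong convergence. They assume a Lipschitz-type inequality and weak upper semicontinuity of $f(\cdot,y)$. Weak continuity is likewise assumed in the convergence theorem of Vuong [20].

In [17, Remark 4.5] the weak continuity hypothesis is removed for monotone operators. However, a bifunction as simple as [17, Example 5.2] is only a positive function times a monotone bifunction. Such a factor changes the speed of the dynamics and leaves its direction unchanged. This suggests looking for results that do not depend on speed.

For monotone operators, two classical facts require no weak continuity. Averages of projected subgradient iterates converge weakly to a solution [6]. The flow is nonexpansive, and so, up to explicit errors, are its discretizations [5, 13, 16]. As stated, both facts fail for pseudomonotone operators. This leads to the following question.

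*What do projection and extragradient methods compute on a pseudomonotone problem when weak continuity is dropped, and does an anchor still force convergence?*

Under norm continuity, in the sense of (f5) below, we give three answers.

1. **There is an ergodic theorem, with the centre of the smallest enclosing ball in place of the average** (Theorem 3.4). For the subgradient method it needs no Lipschitz-type condition, extra step or line search. For bounded sequences, the asymptotic centre is a solution even in the quasimonotone case, with no Minty solution assumed.
2. **Pseudomonotone dynamics are nonexpansive up to a change of time** (Theorems 3.7 and 4.3). This yields stability of the computed solution, and existence and uniqueness of trajectories.
3. **The anchor cannot replace weak continuity** (Theorem 4.4). In the unconstrained, separable, Lipschitz setting, every solvable problem with a weakly but not strongly convergent trajectory gives, after translation and rescaling, a problem on which the algorithms of [17] fail for some permitted parameters.

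The closest earlier results are the following. Convergence theorems for the iterates of one-step methods use conditions of paramonotone type, as in Santos and Scheimberg [18]. Methods for nonmonotone problems such as [7, 21] use line searches and a Minty solution. The recent line-search-free method [15] treats monotone, locally Lipschitz operators.

Asymptotic centres are due to Edelstein [9], who used them for nonexpansive maps. The monotone counterparts of our first two results are in [2, 6, 13, 16]. For smooth nonvanishing vector fields, the idea that contraction transverse to the field gives stability after a time change goes back to Borg [4] and Hartman and Olech [12]. To our knowledge, the three results above are new for pseudomonotone problems.

Section 2 collects facts about centres. Section 3 proves the ergodic theorem and the contraction principle. Section 4 gives the applications, and Section 5 contains examples that delimit the results.

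## 2 Preliminaries

We write $B(x,r)$ for the closed ball and $a_+=\max\{a,0\}$.

**Definition 2.1** The *centre* of a nonempty bounded set $A$ is the minimizer of $z\mapsto\sup_{a\in A}\|a-z\|^2$. For a bounded sequence $\{x_n\}$, let $z_{m,n}$ be the centre of $\{x_m,\dots,x_n\}$ and $z_m$ the centre of $\{x_k:k\ge m\}$. The *asymptotic centre* $z^*$ is the minimizer of $z\mapsto\limsup_n\|x_n-z\|^2$, and $R^2$ denotes the minimum value. Finally,

$$\mathcal D=\bigcap_m\overline{\operatorname{conv}}\{x_k:k\ge m\}.$$

Each function minimized here is $\|z\|^2$ plus a continuous convex function. It therefore has a unique minimizer, and exceeds its minimum by at least the squared distance to that minimizer. In particular,

$$\limsup_n\|x_n-z\|^2\ge R^2+\|z-z^*\|^2\qquad\forall z\in\mathbb E.\tag{2}$$

The same growth property shows that the centre of a set is continuous in the Hausdorff distance.

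**Lemma 2.2** (cf. [9]) *The centre of $A$ lies in $\overline{\operatorname{conv}}A$, and $z^*\in\mathcal D$. Moreover, $\lim_nz_{m,n}=z_m$ and $\lim_mz_m=z^*$ in norm.*

*Proof* Projection onto a closed convex set does not increase distances to its points. Together with uniqueness, this proves the first sentence.

Let $R_{m,n}$ and $R_m$ be the radii corresponding to $z_{m,n}$ and $z_m$. For $n\le k$, the growth property gives $\|z_{m,k}-z_{m,n}\|^2\le R_{m,k}^2-R_{m,n}^2$. Hence $z_{m,n}$ converges. Its limit is within $R_m$ of every $x_k$ with $k\ge m$, so it is $z_m$. Finally, (2) gives

$$R^2+\|z_m-z^*\|^2\le R_m^2\le\sup_{k\ge m}\|x_k-z^*\|^2\to R^2.\qquad\square$$

**Lemma 2.3** [10] *Let $C\subset\mathbb E$ be nonempty, and let $A_x$, $x\in C$, be weakly compact sets. If $\operatorname{conv}\{x_1,\dots,x_k\}\subset\bigcup_iA_{x_i}$ for all $x_1,\dots,x_k\in C$, then $\bigcap_{x\in C}A_x\ne\emptyset$.*

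We also use the elementary fact that a nonnegative sequence converges if $a_{n+1}\le a_n+\varepsilon_n$ with $\varepsilon_n\ge0$ summable.

## 3 Main results

Conditions (f1), (f2) and (f4) are numbered as in [17]. The weak upper semicontinuity condition (f3) of that paper is never assumed.

- **(f0)** $f$ is *quasimonotone*: $f(x,y)>0$ implies $f(y,x)\le0$, for $x,y\in\mathbb K$.
- **(f1)** $f$ is *pseudomonotone*: $f(x,y)\ge0$ implies $f(y,x)\le0$, for $x,y\in\mathbb K$.
- **(f2)** For some $c_1,c_2>0$, $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $\mathbb K$.
- **(f4)** $f(x,\cdot)$ is convex and continuous on $\mathbb E$ for each $x\in\mathbb K$.
- **(f5)** If $x_n\to x$ in norm in $\mathbb K$, then $f(x_n,\cdot)\to f(x,\cdot)$ uniformly on bounded sets.

**Conditions (f4) and (f5) are in force throughout this section.** They hold for $f(x,y)=\langle G(x),y-x\rangle+h(y)-h(x)$ whenever $G$ is continuous and $h$ is convex and continuous. By (f5), $\Omega$ is closed. Condition (f2) is needed only for scheme (1).

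**Algorithm 1** (The classical one-step method; cf. [18])

*Step 0.* Choose $x_0\in\mathbb K$ and $\beta_n>0$ with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$.

*Step 1.* Take a subgradient $g_n$ of $f(x_n,\cdot)$ at $x_n$, and set $t_n=\beta_n/\max\{1,\|g_n\|\}$.

*Step 2.* Compute either

$$x_{n+1}=P_{\mathbb K}(x_n-t_ng_n)\quad\text{or}\quad x_{n+1}=\arg\min_{y\in\mathbb K}\{t_nf(x_n,y)+\tfrac12\|y-x_n\|^2\}.$$

Increase $n$ and return to Step 1.

We treat this method and scheme (1) together.

**Definition 3.1** A sequence $\{x_n\}\subset\mathbb K$ is *admissible* if there are $y_n\in\mathbb K$, $t_n>0$ and summable $\varepsilon_n\ge0$ such that

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+2t_nf(y_n,w)+\varepsilon_n\qquad\forall w\in\mathbb K,\tag{3}$$

$\|x_n-y_n\|\to0$, and $\sum t_n=\infty$ in case $\{x_n\}$ converges in norm. Its *error* is $\sum\varepsilon_n$. An admissible sequence is *explicit* if $y_n=x_n$ for all $n$.

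Taking $w=y_n$ in (3) shows that also $\|x_{n+1}-y_n\|\to0$.

**Lemma 3.2**

(i) *Algorithm 1 generates explicit sequences with error $\sum\beta_n^2$.*

(ii) *Assume* (f1), (f2) *and $\Omega\neq\emptyset$. Then scheme* (1) *generates admissible sequences, both for a constant step $0<\zeta<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and for the adaptive steps of* [17, Algorithm 2].

*Proof* If $x^+$ minimizes $tf(y,\cdot)+\frac12\|\cdot-x\|^2$ over $\mathbb K$, strong convexity gives

$$2tf(y,x^+)+\|x^+-x\|^2+\|w-x^+\|^2\le2tf(y,w)+\|w-x\|^2\quad\forall w\in\mathbb K.\tag{4}$$

(i) For the projection step, expand $\|x_n-t_ng_n-w\|^2$ and use $\langle g_n,w-x_n\rangle\le f(x_n,w)$. For the proximal step, use (4) and

$$2t_nf(x_n,x_{n+1})+\|x_{n+1}-x_n\|^2\ge-t_n^2\|g_n\|^2.$$

In both cases (3) holds with $\varepsilon_n=\beta_n^2$.

Suppose that a subsequence converges in norm to $x$. By (f4) and (f5), the corresponding functions $f(x_n,\cdot)$ are eventually bounded above, uniformly on a ball around $x$. Hence $g_n$ is bounded along that subsequence. In particular, $\sum t_n=\infty$ if $\{x_n\}$ converges.

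(ii) Put $\Delta_n=f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1})$ and $s_n=\|x_n-y_n\|^2+\|y_n-x_{n+1}\|^2$. Apply (4) to both steps of (1), with test point $x_{n+1}$ in the first, and add:

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+2\zeta_nf(y_n,w)+2\zeta_n\Delta_n-s_n.\tag{5}$$

The adaptive rule is $\zeta_{n+1}=\min\{\zeta_n,\eta s_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\zeta_{n+1}=\zeta_n$ otherwise, where $\eta\in(0,1)$. By (f2), these steps decrease to a positive limit.

Thus, for either rule, $2\zeta_n\Delta_n\le\theta s_n$ for some $\theta<1$ and all large $n$. This gives (3) with $t_n=\zeta_n$. For $w\in\Omega$, (f1) and (5) give $\sum s_n<\infty$. $\square$

The next lemma supplies test points for (3) that are not solutions. Part (i) adapts an argument of Aussel and Hadjisavvas [1].

**Lemma 3.3** *Assume* (f0).

(i) *Every nonempty bounded closed convex set $C\subset\mathbb K$ contains a point $v$ with $f(v,\cdot)\ge0$ on $C$.*

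(ii) *If $z\in\mathbb K$, $r>0$ and $B(z,r)\cap\Omega=\emptyset$, there are $v\in\mathbb K$ and $\gamma>0$ such that $\|v-z\|=r$ and*

$$f(v,x)\ge\gamma\langle z-v,x-v\rangle\qquad\forall x\in\mathbb K.\tag{6}$$

*Proof* (i) We first find $v\in C$ with $f(x,v)\le0$ for all $x\in C$ near $v$. The sets $A_x=\{y\in C:f(x,y)\le0\}$ are weakly compact. If they satisfy the hypothesis of Lemma 2.3, take a common point.

Otherwise there are $x_i\in C$ and $v\in\operatorname{conv}\{x_1,\dots,x_k\}$ with $f(x_i,v)>0$ for every $i$. For $x\in C$ near $v$ we have $f(x_i,x)>0$, hence $f(x,x_i)\le0$. Convexity gives $f(x,v)\le0$.

Now let $w\in C$ and $v_s=v+s(w-v)$. For small $s>0$,

$$0=f(v_s,v_s)\le(1-s)f(v_s,v)+sf(v_s,w)\le sf(v_s,w).$$

Divide by $s$ and let $s\to0$.

(ii) Apply (i) to $\mathbb K\cap B(z,r)$. Since $z$ is a Slater point for the ball constraint, there is $\gamma\ge0$ such that $v$ minimizes $f(v,\cdot)+\frac\gamma2\|\cdot-z\|^2$ over $\mathbb K$, and $\gamma(\|v-z\|-r)=0$. As $v\notin\Omega$, we have $\gamma>0$. Comparing $v$ with $v+s(x-v)$, using convexity and letting $s\to0$ gives (6). $\square$

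**Theorem 3.4** (Ergodic theorem) *Let $\{x_n\}$ be admissible.*

(i) *If* (f0) *holds and $\{x_n\}$ is bounded, then $z^*\in\Omega$. Thus the centres $z_m$ of the tails converge strongly to a solution.*

*Now assume* (f1). *Then $\{x_n\}$ is bounded if and only if $\Omega\ne\emptyset$. In that case $\mathcal D\cap\Omega=\{z^*\}$, and the following hold.*

(ii) *If $m_n\in\{1,\dots,n\}$ minimizes*

$$m\mapsto\frac1m+\sum_{j=0}^n2^{-j}\min\{1,f(y_j,z_{m,n})_+\},\tag{7}$$

*then $z_{m_n,n}\rightharpoonup z^*$.*

(iii) *If $\{x_n\}$ is relatively compact, then $z_{m_n,n}\to z^*$ for every choice of $m_n\le n$ such that $m_n\to\infty$ and $\sum_{k=m_n}^nt_k\to\infty$.*

*Proof* (i) Suppose that $z^*\notin\Omega$. Since $z^*\in\mathbb K$ and $\Omega$ is closed, Lemma 3.3(ii) applies with $z=z^*$ and some $r>0$. Let $v,\gamma$ be as in that lemma, and set

$$I=\{n:\langle z^*-v,y_n-v\rangle\le r^2/4\}.$$

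For $n\in I$,

$$\|y_n-v\|^2=\|y_n-z^*\|^2+2\langle z^*-v,y_n-v\rangle-r^2\le\|y_n-z^*\|^2-r^2/2.\tag{8}$$

For $n\notin I$, (6) gives $f(v,y_n)>\gamma r^2/4$. By (f0) and (3),

$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2+\varepsilon_n.\tag{9}$$

*Case 1: $I$ is infinite.* Let $k=k(n)$ be the largest element of $I$ below $n$, so that $k(n)\to\infty$. By (9),

$$\|x_n-v\|^2\le\|x_{k+1}-v\|^2+\sum_{j>k}\varepsilon_j.$$

Both $x_{k+1}-y_k$ and $x_k-y_k$ tend to zero. Hence (8) gives $\limsup_n\|x_n-v\|^2\le R^2-r^2/2$, contrary to (2).

*Case 2: $I$ is finite.* Then $f(v,y_n)>\gamma r^2/4$ for all $n\ge N$, and $a_n=\|x_n-v\|^2$ converges by (9). By (f5) and boundedness, there is one $s\in(0,1)$ such that all the points $v_m=(1-s)v+sx_m\in\mathbb K$ satisfy $f(v_m,y_n)>0$ for every $n\ge N$. Thus, by (f0) and (3),

$$\|x_n-v_m\|^2\le\|x_m-v_m\|^2+\sum_{j\ge m}\varepsilon_j\qquad(N\le m\le n).$$

Use on both sides the identity

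$$\|x-v_m\|^2=(1-s)\|x-v\|^2+s\|x-x_m\|^2-s(1-s)a_m.$$

We obtain

$$s\|x_n-x_m\|^2\le(1-s)(a_m-a_n)+\sum_{j\ge m}\varepsilon_j.$$

So $\{x_n\}$ is Cauchy. (This is a relative version of the classical result on Fejér sequences whose target set has interior; see [3, Chapter 5].) Its limit is $z^*$, and $\sum t_n=\infty$.

Choose $w\in\mathbb K$ with $f(z^*,w)<0$. Then $f(y_n,w)\to f(z^*,w)$, and summing (3) gives a contradiction. This proves (i).

Now assume (f1), and put $\Phi=\{w\in\mathbb K:f(y_j,w)\le0\ \forall j\}$. We have $\Omega\subset\Phi$, and $\|x_n-w\|$ converges for each $w\in\Phi$. With (i), this proves the boundedness criterion.

If $w,w'\in\Phi$, then $\langle x_n,w-w'\rangle$ converges, so $\langle\cdot,w-w'\rangle$ is constant on $\mathcal D$. If both points also lie in $\mathcal D$, this forces $w=w'$. Therefore

$$\mathcal D\cap\Phi=\mathcal D\cap\Omega=\{z^*\}.\tag{10}$$

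(ii) The function $\Psi(z)=\sum_{j\ge0}2^{-j}\min\{1,f(y_j,z)_+\}$ is continuous and vanishes at $z^*$. By Lemma 2.2, the upper limit of the minimum values in (7) is at most $1/m+\Psi(z_m)$ for every $m$. It is therefore zero.

Hence $m_n\to\infty$, and $\limsup_nf(y_j,z_{m_n,n})\le0$ for each $j$. Since $f(y_j,\cdot)$ is weakly lower semicontinuous, every weak cluster point of the bounded sequence $\{z_{m_n,n}\}$ lies in $\mathcal D\cap\Phi$. Apply (10).

(iii) By compactness, it suffices to consider a subsequence along which $\{x_{m_n},\dots,x_n\}$ converges in Hausdorff distance to a compact set $W$, and to show that $W$ has centre $z^*$. The set $W$ lies on the sphere of radius $R$ about $z^*$. So it is enough to prove that $z^*$ belongs to the compact set $Q=\overline{\operatorname{conv}}\,W\subset\mathcal D$.

Otherwise, (10) allows us to choose $r>0$ so that $C=\{x\in\mathbb K:\operatorname{dist}(x,Q)\le r\}$ misses $\Omega$. Take $v\in C$ from Lemma 3.3(i). If $f(v,x)=0$ for some $x\in Q$, then $x$ is a local, hence global, minimizer of $f(v,\cdot)$ on $\mathbb K$. This would give $v\in\Omega$.

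Thus $f(v,x)>0$ on $Q$, and (f1) gives $f(x,v)<0$ there. By compactness and continuity, there is $\theta>0$ such that $f(y_k,v)\le-\theta$ for $m_n\le k\le n$ and all large $n$ in the subsequence. Summing (3) over these $k$ contradicts boundedness. $\square$

**Corollary 3.5** *Assume* (f1), *$\Omega\ne\emptyset$ and $\dim\mathbb E<\infty$. Run Algorithm 1 with $\beta_n=(n+1)^{-2/3}$. Then the centre of the smallest ball containing $x_{\lfloor n/2\rfloor},\dots,x_n$ converges to a solution.*

*Proof* The iterates are relatively compact, so $\{g_n\}$ is bounded by the proof of Lemma 3.2(i). Apply Theorem 3.4(iii). $\square$

We next compare two sequences. A *staircase* is a path of index pairs $(n,m)$ that starts at $(0,0)$ and increases exactly one index by one at each move. It is *complete* if both indices tend to infinity.

**Lemma 3.6** *Assume* (f0). *Let $\{x_n\}$ and $\{\tilde x_m\}$ be finite sequences in $\mathbb K$. Suppose that each satisfies the explicit form of* (3) *for all $w$ in the other, with total errors $e$ and $\tilde e$. Then some staircase reaches the end of one of the sequences and satisfies, at all its pairs,*

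$$\|x_n-\tilde x_m\|^2\le\|x_0-\tilde x_0\|^2+e+\tilde e.$$

*Proof* At each pair, (f0) gives $f(x_n,\tilde x_m)\le0$ or $f(\tilde x_m,x_n)\le0$. Increase $n$ if the first inequality holds, and $m$ otherwise. By (3), the squared distance grows by at most $\varepsilon_n$ or $\tilde\varepsilon_m$, respectively. $\square$

For infinite sequences, this procedure could leave one index fixed forever. The ergodic theorem removes that obstacle.

**Theorem 3.7** (Contraction principle) *Assume* (f1). *Let $\{x_n\}$ and $\{\tilde x_m\}$ be explicit sequences with errors $e$ and $\tilde e$. For every $\delta>0$ there is a complete staircase along which*

$$\|x_n-\tilde x_m\|^2\le\|x_0-\tilde x_0\|^2+e+\tilde e+\delta.\tag{11}$$

*If $\Omega\neq\emptyset$, their asymptotic centres satisfy*

$$\|z^*-\tilde z^*\|^2\le\|x_0-\tilde x_0\|^2+e+\tilde e.\tag{12}$$

*Proof* The function $d_n(w)=\|x_{n+1}-w\|^2-\|x_n-w\|^2$ is continuous and affine. Allow the move $(n,m)\to(n+1,m)$ when

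$$d_n(\tilde x_m)\le\varepsilon_n+2^{-n-2}\delta,$$

and define allowed moves of $m$ symmetrically. Every staircase of allowed moves satisfies (11). As in Lemma 3.6, at least one move is allowed at each pair.

Starting from any pair $(n,m)$, increase the second index until a move of the first is allowed. We claim that this takes finitely many moves. Otherwise,

$$d_n(\tilde x_k)>\varepsilon_n+2^{-n-2}\delta\qquad\forall k\ge m.\tag{13}$$

Then (3) gives $f(x_n,\tilde x_k)>0$, so $f(\tilde x_k,x_n)\le0$. Using $w=x_n$ in the inequality for $\{\tilde x_k\}$ shows that this sequence is bounded.

By Theorem 3.4(i), $\tilde z^*\in\Omega$. Hence (f1) and (3) give $d_n(\tilde z^*)\le\varepsilon_n$. But $\tilde z^*\in\overline{\operatorname{conv}}\{\tilde x_k:k\ge m\}$ and $d_n$ is affine, which contradicts (13). This proves the claim. Alternating the roles of the two indices produces a complete staircase.

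Suppose now that $\Omega\ne\emptyset$, and put $u=z^*-\tilde z^*$. Both centres lie in $\Omega$, so $\langle x_n,u\rangle$ converges. Its limit is $\langle z^*,u\rangle$, because $z^*\in\mathcal D$. Likewise $\langle\tilde x_m,u\rangle\to\langle\tilde z^*,u\rangle$. Along the staircase, therefore, $\langle x_n-\tilde x_m,u\rangle\to\|u\|^2$. Apply (11) and let $\delta\to0$. $\square$

The next consequence extends the asymptotic equivalence known for monotone operators [16].

**Corollary 3.8** *Assume* (f1). *Suppose that from every point of $\mathbb K$ there start strongly convergent explicit sequences with arbitrarily small error. Then every explicit sequence converges strongly to a solution. The same statement holds for weak convergence.*

*Proof* Compare a tail with error at most $\delta$ with a convergent sequence from the same point with error at most $\delta$. Let $q$ be the limit of the latter. In the strong case, (11) gives $\limsup\|x_n-q\|\le\sqrt{3\delta}$. In the weak case, $\{x_n\}$ is bounded and its weak cluster points lie in $B(q,\sqrt{3\delta})$. Since $\delta$ is arbitrary, $\{x_n\}$ converges in the respective sense. Its limit is $z^*\in\Omega$. $\square$

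## 4 Applications

We begin with variational inequalities and fixed points. From now on $f(x,y)=\langle G(x),y-x\rangle$, where $G:\mathbb K\to\mathbb E$ is continuous.

**Corollary 4.1** *Let $\mathbb K$ be bounded and let $G$ be quasimonotone. Then the asymptotic centre of every sequence generated by Algorithm 1 solves the variational inequality. If $G=I-T$ with $T(\mathbb K)\subset\mathbb K$, it is a fixed point of $T$.*

*Proof* Apply Theorem 3.4(i). For the last statement, take $y=Tz^*$ in (EP). $\square$

A *trajectory* is a locally absolutely continuous curve $x(\cdot)$ in $\mathbb K$ such that, for almost every $t$,

$$\langle\dot x(t)+G(x(t)),w-x(t)\rangle\ge0\qquad\forall w\in\mathbb K.\tag{14}$$

Existence and uniqueness are known for monotone $G$ [5] and for Lipschitz $G$ [8]. In infinite dimensions, continuity alone does not give even local existence [11].

We record two consequences of (14). Testing with $w=x(t\pm h)$ and letting $h\to0$ gives

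$$\|\dot x\|^2=-\langle G(x),\dot x\rangle,\quad\text{hence}\quad\|\dot x\|\le\|G(x)\|\quad\text{a.e.}\tag{15}$$

Integration gives

$$\|x(t)-w\|^2\le\|x(s)-w\|^2+2\int_s^tf(x(\tau),w)\,d\tau\qquad(s\le t,\ w\in\mathbb K).\tag{16}$$

Conversely, (16) implies (14) at every interior point of differentiability.

**Lemma 4.2** *Let a trajectory on $[0,T]$ or $[0,\infty)$ lie in a bounded closed convex set $C\subset\mathbb K$. It can be sampled with arbitrarily small mesh so that the samples satisfy the explicit form of* (3) *on $C$, with arbitrarily small total error. On $[0,\infty)$ the mesh may also be made to tend to zero, and the samples form an explicit sequence in $C$.*

*Proof* On each compact time interval, $\tau\mapsto f(x(\tau),w)$ is uniformly continuous, uniformly for $w\in C$. Partition the $j$th unit interval so that the mesh and the oscillation on each piece are at most $2^{-j}\delta$. Use (16), with $t_n$ equal to the lengths of the pieces. $\square$

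**Theorem 4.3** *Let $G$ be continuous, pseudomonotone and bounded on bounded sets, and let $\Omega\ne\emptyset$.*

(i) *Exactly one trajectory on $[0,\infty)$ starts at each point of $\mathbb K$.*

(ii) *For any two trajectories and any $\delta>0$, there are continuous nondecreasing surjections $\sigma,\tilde\sigma$ of $[0,\infty)$ such that*

$$\|x(\sigma(t))-\tilde x(\tilde\sigma(t))\|\le\|x(0)-\tilde x(0)\|+\delta\qquad\forall t\ge0.$$

(iii) *The map sending $x(0)$ to the asymptotic centre of its trajectory is a nonexpansive retraction of $\mathbb K$ onto $\Omega$.*

*Proof* By (16), the distance to each point of $\Omega$ is nonincreasing along a trajectory. So the constant curve is the only trajectory starting in $\Omega$.

Let $x_0\notin\Omega$. Choose $w_0\in\mathbb K$ and $r,\theta,M>0$ such that

$$f(x,w_0)\le-\theta,\qquad\|G(x)\|\le M\qquad\text{on }\mathbb K\cap B(x_0,2r).\tag{17}$$

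Put $T=r/M$.

*Local existence.* Start $x^h_{k+1}=P_{\mathbb K}(x_k^h-hG(x_k^h))$ at $x_0$, and stop at its first exit from $B(x_0,2r)$. Inequality (3) holds with $t_k=h$ and $\varepsilon_k=h^2M^2$. For $h\le\theta/M^2$, each step decreases $\|x_k^h-w_0\|^2$ by at least $h\theta$. There are thus $O(1/h)$ steps, and the total error is $O(h)$.

Apply Lemma 3.6 to two small steps $h,h'$. At the final pair, one point lies outside $B(x_0,2r)$, so both lie outside $B(x_0,r)$. Since the speeds are at most $M$, both sequences have passed time $T$. Hence every $x_k^h$ with $kh\le T$ lies within $O(\sqrt{h+h'})$ of the finite set $\{x_j^{h'}\}_j$.

For a sequence $h_i\to0$, the set $\{x_k^{h_i}:i\ge1,\ kh_i\le T\}$ is therefore totally bounded. The piecewise linear interpolants are $M$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,T/2]$. Summing (3) and passing to the limit gives (16), so the limit is a trajectory.

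*Local uniqueness.* Let $x,\tilde x$ start at $x_0$ and be defined on $[0,T']$, where $T'\le T$. By (15), both stay in $B(x_0,r)$. Apply Lemmas 4.2 and 3.6 with meshes and errors tending to zero. After passing to a subsequence and possibly exchanging the curves, we obtain $x([0,T'])\subset\tilde x([0,T'])$.

By (16) and (17), $\|\cdot-w_0\|^2$ decreases along both curves at rate at least $2\theta$. It is also Lipschitz in time. Consequently $x=\tilde x\circ\sigma$ for an increasing bi-Lipschitz function $\sigma$ with $\sigma(0)=0$, and both velocities are nonzero almost everywhere. Applying (15) to both curves gives $\dot\sigma^2=\dot\sigma$ almost everywhere. Since $\dot\sigma>0$, we get $\sigma(t)=t$.

A maximal trajectory is bounded, and hence Lipschitz by (15). At a finite endpoint it would have a limit and could be extended. This proves (i).

For (ii) and (iii), replace $\mathbb K$ by its intersection with a ball that contains both trajectories at positive distance from its boundary. Sample them by Lemma 4.2 and apply Theorem 3.7. Linear interpolation of the sampling times along the staircase gives (ii), because the trajectories are Lipschitz.

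The samples have the same asymptotic centres as the trajectories. By Theorem 3.4, these centres solve the restricted problem. They lie in the interior of the ball, so they belong to $\Omega$. Letting the errors tend to zero in (12) proves (iii). $\square$

We now turn to the methods of [17]. For $\mathbb K=\mathbb E$, Algorithm 1 of that paper reads

$$y_n=x_n-\zeta G(x_n),\quad p_n=x_n-\zeta G(y_n),\quad x_{n+1}=(1-\phi_n-\varphi_n)x_n+\phi_np_n.\tag{18}$$

Its permitted parameters include

$$\phi_n=\tfrac12,\qquad0<\varphi_n<\tfrac14,\qquad\varphi_n\to0,\qquad\textstyle\sum\varphi_n=\infty.\tag{19}$$

If $G$ is $L$-Lipschitz and $L\zeta_0\le\eta$, the adaptive Algorithm 2 of [17] never changes its step and also reduces to (18). Korpelevich's method is (18) with $\phi_n=1$ and $\varphi_n=0$.

**Theorem 4.4** *Let $\mathbb K=\mathbb E$ be separable. Let $F$ be Lipschitz and pseudomonotone, with nonempty zero set $\Omega$. Suppose that its trajectory $\xi$ from $0$ satisfies*

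$$\rho:=\inf_{w\in\mathbb E}\liminf_{t\to\infty}\|\xi(t)-w\|>0.\tag{20}$$

*This holds whenever $\xi$ converges weakly but not strongly. For any $\zeta>0$ and $0<L<1/\zeta$, there is a Lipschitz function $\lambda>0$ such that $G=\lambda F$ is $L$-Lipschitz and pseudomonotone, has zero set $\Omega$, and satisfies the following.*

(i) *Korpelevich's sequence from $0$ obeys $\|x_n-\xi(\tau_n)\|\le\rho/2$ for some times $\tau_n\to\infty$.*

(ii) *For some parameters satisfying* (19), *the sequence* (18) *from $0$ never meets $\Omega$ and has a weak cluster point outside $\Omega$.*

*Proof* If $\xi$ converges weakly, its limit is its asymptotic centre $z^*$, which lies in $\Omega$ by Theorem 4.3. Then $\|\xi(t)-z^*\|$ decreases to $\rho$. This proves the assertion following (20).

Distances from $\xi(t)$ to solutions are nonincreasing, so $\operatorname{dist}(0,\Omega)\ge\rho$. Fix $q_0\in\Omega$ and put

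$$C=B(q_0,\|q_0\|),\qquad D=2\|q_0\|,\qquad\delta=\rho/5,\qquad\theta_0=\delta/(2D).$$

The ball $C$ contains $0$ and $\xi$. In this proof, explicit sequences refer to the problem for $F$ on $C$.

*Step 1: nearby sequences follow $\xi$.* Sample $\xi$ with error at most $\delta^2$, and apply Theorem 3.7 with tolerance $\delta^2$. Every explicit sequence with $\|x_0\|\le\delta$ and error at most $2\delta^2$ then satisfies

$$\|x_n-\xi(\tau_n)\|\le\sqrt5\,\delta<\rho/2$$

for some $\tau_n\to\infty$. In particular,

$$\liminf_n\|x_n-w\|\ge\rho/2\qquad\forall w\in\mathbb E.\tag{21}$$

*Step 2: a uniform bound on visiting times.* Call a finite sequence $x_0,\dots,x_N$ in $C$ a *chain* if $\|x_0\|\le\delta$ and it satisfies the explicit form of (3), with $t_n\le1$ and total error at most $\delta^2$. We claim that every $w\in\mathbb E$ is the centre of an open ball $U_w$ for which

$$M_w:=\sup_{\text{chains}}\ \sum_{n<N,\ x_n\in U_w}t_n<\infty.\tag{22}$$

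Suppose not. For every $j$, some chain then contains $2^j$ consecutive pieces, each beginning and ending in $B(w,2^{-j})$ and each with $\sum t_n\ge1$. Select one of these pieces with error at most $2^{-j}\delta^2$.

Follow the $J$th chain up to its selected piece, and then concatenate the selected pieces for $j\ge J$. At each junction, replace the last point of piece $j$ by the first point of piece $j+1$. This adds at most $4D\,2^{-j}$ to the error. For large $J$, we obtain an explicit sequence with error at most $2\delta^2$ and with $w$ as a norm cluster point. This contradicts (21).

*Step 3: the rescaling.* Shrink the balls $U_w$ to radii at most $\theta_0\rho/4$, and choose a countable subcover of $\mathbb E$. Denote its centres, radii and constants by $w_i,r_i,M_i$. Let $\ell$ be a Lipschitz constant of $F$, and set

$$M=\sup_C\|F\|,\qquad A=2\zeta\big(\ell MD+M^2(1+\ell)^2\big).$$

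Define

$$\lambda(x)=\sum_ia_i\,(r_i-\|x-w_i\|)_+ .$$

Each bump, and its product with $F$, is bounded and Lipschitz. We can therefore choose $a_i>0$ so small that

$$\zeta\lambda\le\tfrac12,\quad\operatorname{Lip}\lambda\le\frac1{2\zeta M},\quad\operatorname{Lip}(\lambda F)\le L,\quad A\sum_ia_ir_i(M_i+1)\le\delta^2.\tag{23}$$

Since $\lambda>0$, the operator $G=\lambda F$ is pseudomonotone and has zero set $\Omega$.

For $\phi\in\{\frac12,1\}$, put $T_\phi x=x-\phi\zeta G(x-\zeta G(x))$. By (5) and convexity, $T_\phi$ does not increase distances to points of $\Omega$. Hence $C$ is invariant under $T_\phi$, and under (18) with $\phi_n=\frac12$ and $0\le\varphi_n<\frac14$.

*Step 4: the unanchored iteration.* Let $x\in C$, $y=x-\zeta G(x)$ and $t=\phi\zeta\lambda(y)$, so that $T_\phi x=x-tF(y)$. By (23),

$$\tfrac14\zeta\lambda(x)\le t\le2\zeta\lambda(x)\le1,\qquad\|F(y)-F(x)\|\le\ell M\zeta\lambda(x).$$

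Expanding the square gives, for $w\in C$,

$$\|T_\phi x-w\|^2\le\|x-w\|^2+2t\langle F(x),w-x\rangle+At\lambda(x).$$

Let $b_0\in C$ with $\|b_0\|\le\delta$, and let $b_k=T_\phi^kb_0$. If the first $N$ steps form a chain, (22) and (23) bound the error of the first $N+1$ steps by

$$A\sum_{k\le N}t_k\lambda(b_k)\le A\sum_ia_ir_i(M_i+1)\le\delta^2.$$

By induction, the total error is at most $\delta^2$. If $b_k$ converged in norm, $t_k$ would be bounded away from zero. Thus $\{b_k\}$ is explicit, and Step 1 applies to it. Taking $\phi=1$ and $b_0=0$ proves (i).

*Step 5: returning to the anchor.* Take $\phi=\frac12$ and any $b_0$ as in Step 4. The set $\{w_i/\theta:\theta_0\le\theta\le1\}$ is compact. By (21), for each fixed $i$ and all large $k$,

$$\|\theta b_k-w_i\|>\theta_0\rho/4\ge r_i\qquad\forall\theta\in[\theta_0,1].$$

Since $\sum a_ir_i<\infty$, it follows that

$$\sup_{\theta_0\le\theta\le1}\|G(\theta b_k)\|\to0.\tag{24}$$

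Fix a large integer $N$, and let $\varphi=1-\theta_0^{1/N}<\frac14$. Starting from $b_k$, perform $N$ steps of (18), that is, of $x\mapsto T_{1/2}x-\varphi x$. By (24) and Lipschitz continuity, the $j$th point is

$$(1-\varphi)^jb_k+o(1)\qquad(k\to\infty,\ 0\le j\le N).\tag{25}$$

For large $k$, the last point has norm less than $\delta$.

We can also keep these points outside $\Omega$. Let $z^*$ and $R$ be the asymptotic centre and radius of $\{b_k\}$. For $q\in\Omega$, monotonicity of $\|b_k-q\|$ and (2) give $\|b_k-q\|^2\ge R^2+\|q-z^*\|^2$. Therefore

$$\sup_{q\in\Omega}\langle b_k-z^*,q-z^*\rangle\le\tfrac12\big(\|b_k-z^*\|^2-R^2\big)\le o(1).$$

Since $z^*$ lies in the closed convex hull of every tail, there is a subsequence along which $\langle b_k-z^*,z^*\rangle\le o(1)$. Along it, (21) gives

$$\langle b_k-z^*,\theta b_k-z^*\rangle\ge\theta_0\rho^2/4-o(1)$$

uniformly for $\theta\in[\theta_0,1]$. So for some large $k$, all the points (25) lie outside $\Omega$. No $b_j$ lies in $\Omega$ either, since otherwise $\{b_k\}$ would become constant.

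We have constructed a finite block of steps that starts at $b_0$, avoids $\Omega$, and ends in $C$ with norm less than $\delta$. It uses $k$ anchor weights equal to zero, followed by $N$ weights equal to $\varphi$. By continuity, the zero weights can be replaced by a positive number smaller than $\varphi$ without losing these properties.

Start from $0$ and concatenate such blocks with $N\to\infty$. The weights tend to zero, and each block contributes at least $N\varphi\ge1-\theta_0$ to their sum. Thus (19) holds. The endpoints of the blocks have a weak cluster point of norm at most $\delta<\operatorname{dist}(0,\Omega)$. This proves (ii). $\square$

## 5 Illustrations

Complex spaces below are regarded as real Hilbert spaces.

**Example 5.1** (The centre cannot be replaced by the usual average.) Let $\mathbb K=\mathbb C$ and

$$G(x)=\frac{ix}{3+\chi(\operatorname{Re}x)},$$

where $\chi$ is the projection onto $[-2,2]$. This is a positive rescaling of a monotone operator, so it is pseudomonotone, and $\Omega=\{0\}$.

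Run Algorithm 1 from $x_0=1$ with $\sum\beta_n^2\le1$. Then $x_{n+1}=(1-is_n)x_n$, where $s_n=t_n/(3+\operatorname{Re}x_n)$, and $|x_n|$ increases to some $R\in[1,2)$. The angular increments tend to zero and have infinite sum. Comparison with integrals over a circle gives

$$\frac{\sum_{k\le n}t_kx_k}{\sum_{k\le n}t_k}\longrightarrow\frac{\int_0^{2\pi}(3+R\cos\alpha)Re^{i\alpha}\,d\alpha}{\int_0^{2\pi}(3+R\cos\alpha)\,d\alpha}=\frac{R^2}6.$$

The weighted averages used for monotone problems therefore converge to a nonsolution, whereas the centres of Theorem 3.4 converge to $0$.

**Example 5.2** (The extragradient iterates may have no weak cluster point in $\Omega$.) On $\mathbb C\times L^2([0,1];\mathbb C)$, let $F(v,h)=\big(i(v-1),\,i\omega(h-1)\big)$, where $\omega$ is the variable in $[0,1]$. This operator is monotone and Lipschitz, and its only zero is $q=(1,1)$. Its trajectory from $0$ is

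$$\xi(t)=q-(e^{-it},e^{-i\omega t}).$$

By the Riemann–Lebesgue lemma, $\rho=1$ and all weak cluster points of $\xi$ have distance $1$ from $q$.

For the Lipschitz pseudomonotone operator $G$ of Theorem 4.4, every weak cluster point of Korpelevich's sequence from $0$ is thus at distance at least $\frac12$ from the solution. Its asymptotic centre is nevertheless $q$, by Theorem 3.4. The same $G$ shows that (f3) cannot be deleted from [17, Theorems 3.1 and 3.4].

**Example 5.3** (A Minty solution is not enough for Theorem 3.4.) On $\mathbb C\times\mathbb R$, let $G(v,s)=\big(iv,(s-1)(1-|v|)_+\big)$. Its only zero is $q=(0,1)$, and $\langle G(x),x-q\rangle\ge0$ for every $x$. Algorithm 1 started at $(1,0)$ remains in the plane $s=0$ and winds towards a circle about the origin. Its asymptotic centre is $(0,0)\ne q$.

**Example 5.4** (Quasimonotonicity is not enough for Theorem 3.7.) Let $G(x)=x^2$ on $[-1,1]$, and let $\beta_n<1$. Algorithm 1 converges to $0$ from every positive point and to $-1$ from every negative point. Hence (12) fails for nearby starting points and small $\sum\beta_n^2$.

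## 6 Conclusion

Under (f4) and (f5), pseudomonotone problems retain two basic features of monotone ones. The ergodic theorem holds with centres in place of averages, and nonexpansiveness holds after a change of time. Convergence of the extragradient iterates themselves, with or without a prescribed anchor, can fail when weak continuity is dropped.

The results have the following limits. The centres computed from finitely many iterates are shown to converge weakly in general, and strongly for relatively compact sequences. Their limit need not be the solution of minimum norm. The contraction principle is proved for explicit sequences and trajectories, and its extension to scheme (1) is left open. In Theorem 4.4, the anchor weights depend on the operator.
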